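\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\fh}{\hat f}
\newcommand{\hh}{\hat h}
\newcommand{\gh}{\hat g}
\newcommand{\bh}{\hat\beta}
\newcommand{\thh}{\hat\theta}

\title{\bf Inconsistency of Leave-one-out Stacking:\\
Exact Limits, Sharp Thresholds and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\large\bf Abstract}\end{center}

Covariate-dependent stacking fits unconstrained weight functions to leave-one-out predictions and applies them to base learners refitted on all the data. We determine what this procedure estimates, and show that it is in general not the best stacked predictor. Linear relations among the learners let the weights recover the held-out response. For smooth parametric learners and a fixed basis, we obtain the asymptotic bias as an explicit function of the fold size and the ridge penalty. When the bias is present, unpenalized $K$-fold stacking is consistent exactly when $K=o(n)$ and attains the parametric rate exactly when $K=O(\sqrt n)$. Tuning the penalty by marginal likelihood or generalized cross-validation does not remove the bias. The result includes classical constant-weight stacking, which can converge to a negative multiple of the regression function although one learner is correctly specified. With a growing basis the failure becomes the rule. For least squares learners the cross-validation error tends to zero, the predictor converges to an explicit ratio of determinants in the base fits and their leverages, and its risk can diverge. Finally, we give a quadratic penalty that restores a finite-sample oracle inequality with no weight constraint and no eigenvalue condition.

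\bigskip\noindent
{\bf Key words}: Cross-validation; Information leakage; Model averaging; Oracle inequality; Stacking

\section{Introduction}

Stacking builds a predictor in three steps. The base learners are cross-validated, the response is regressed on their held-out predictions, and the fitted weights are applied to the learners refitted on all the data \citep{stone74,wolpert,breiman}. The usual justification is that the held-out prediction of $Y_i$ is computed without $Y_i$, so the regression cannot reward a learner for having seen the response. \citet{breiman} and \citet{leblanc} nevertheless found in experiments that least squares weights can perform poorly unless they are constrained to be nonnegative. It is natural to blame the variance caused by correlated regressors, and there are good arguments for relaxing the constraints \citep{le}.

A second line of work lets the weights depend on covariates \citep{sill,capezza,yao,gao}. The covariate-dependent stacking (CDST) of \citet{ws} expands each weight in splines or radial basis functions and imposes no constraint. The coefficients minimize a leave-one-out criterion with a ridge penalty, which is tuned through a working likelihood. The oracle inequality in that paper concerns a different estimator, whose validation set is a fixed fraction of the sample. The leave-one-out criterion is regarded there as an approximation. This leaves open the basic question of whether the estimator that is actually computed approaches the best covariate-dependent combination.

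We show that it need not, even for linear regressions of fixed dimension. The cause is a bias that persists as the sample grows. Our results are as follows.

\begin{enumerate}
\item For a fixed basis and smooth parametric learners, Theorem~\ref{thm:fixed} gives the bias for folds of size $m$ and ridge parameter $\lambda$. It is governed by $m+n\lambda$, with sharp thresholds for consistency and for the parametric rate. Standard tuning criteria give the same limit as no penalty at all. In one example, classical leave-one-out stacking of three subset regressions converges to $-g_0/3$, where $g_0$ is the regression function and the third regression is correctly specified.

\item For a rich basis and least squares learners, Theorem~\ref{thm:rich} shows that the average leave-one-out error tends to zero, whatever the noise level. With two learners the predictor has a limit that does not depend on the basis and can have poles. A polylogarithmic number of Gaussian radial basis functions suffices.

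\item For $J$ least squares learners and weights that are constant on $n^\alpha$ intervals, Theorem~\ref{thm:local} gives the limit for every noncritical $\alpha$. Consistency is lost at $\alpha=1/(J-1)$, and the limit changes form again at $1/(J-3),1/(J-5),\ldots$. No exact collinearity is needed.

\item Theorem~\ref{thm:oracle} gives a finite-sample oracle inequality for a corrected criterion that keeps leave-one-out predictions, refitting and unconstrained weights.
\end{enumerate}

We now compare these results with earlier work. The oracle inequalities of \citet{vdv} and \citet{superlearner} have a remainder inversely proportional to the size of a validation fold, so they say nothing about leave-one-out. The optimality theorems for jackknife model averaging of \citet{hansen} and \citet{ando} use bounded weight sets. \citet{gao} prove asymptotic optimality of covariate-dependent simplex weights for learners trained on independent data. \citet{bellec} and \citet{peng} aggregate affine estimators without sample splitting by $C_p$-type criteria. The latter treats unconstrained weights under i.i.d.\ sub-Gaussian noise and a lower bound on stable rank. Theorem~\ref{thm:oracle} needs neither condition, at the price of a penalty term in the benchmark.

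It is well known that a leave-one-out \emph{mean} reveals the omitted response. This appears as target leakage in the encoding of categorical variables \citep{catboost}, as a bias in peer-effect regressions \citep{guryan}, and as a distortion of pooled performance measures and of the tuning based on them \citep{austin}. Our mechanism extends that observation. Leakage into the criterion need not harm the refitted predictor, and our contribution is to determine when it does and by how much. \citet{bourdais} describe a different pathology of input-dependent weights, in which the models serve as features for interpolating the data. The failure studied here occurs with as few as three weight parameters. To our knowledge, the inconsistency, the limits and the thresholds are new.

Section~\ref{sec:method} describes the estimators, Section~\ref{sec:theory} states the results, and Section~\ref{sec:examples} works out examples in closed form. Section~\ref{sec:conclusion} discusses their scope. All proofs are in the appendices.

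\section{Methodology}\label{sec:method}

\subsection{Review: Covariate-dependent Stacking}

Let $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, be the data and let $\fh_1,\ldots,\fh_J$ be base learners fitted to all of it. Given a vector $E(x)$ of $M$ nonrandom basis functions, put
\[
g_\theta(x)=\sum_{j=1}^J w_j(x)\fh_j(x),\qquad w_j(x)=\mu_j+E(x)^\top\gamma_j ,
\]
where $\theta\in\R^p$, $p=J(M+1)$, collects the $\mu_j$ and $\gamma_j$. The basis may depend on only some coordinates of $x$. Classical stacking is the case $M=0$.

Split the indices into $K$ nonrandom folds $I_1,\ldots,I_K$ of size $m=n/K$. Let $k(i)$ be the fold of $i$ and let $\fh_{j,-k}$ be the learner fitted without fold $k$. Leave-one-out is the case $m=1$. Define
\[
u_{\theta,i}=\sum_{j=1}^J w_j(X_i)\fh_{j,-k(i)}(X_i),\qquad
\CV(\theta)=\sum_{i=1}^n (Y_i-u_{\theta,i})^2 ,
\]
and write $u_\theta=\mathbf F\theta\in\R^n$. The CDST coefficient $\thh_\lambda$ minimizes
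\begin{equation}\label{eq:cdst}
\CV(\theta)+\sum_{j=1}^J\lambda_j|\gamma_j|^2 ,
\end{equation}
and the final predictor is $\gh=g_{\thh_\lambda}$. Throughout, $|\cdot|$ is the Euclidean or operator norm.

\subsection{Tuning of the Penalty}\label{sec:tuning}

\citet{ws} choose $\lambda=(\lambda_1,\ldots,\lambda_J)$ through the working model $Y\mid\gamma\sim N(\mathbf F\theta,\sigma^2I)$, $\gamma_j\sim N(0,\sigma^2\lambda_j^{-1}I)$, or by the smoothing parameter methods of \citet{wood}. Let $\CV_\lambda$ be the minimum of \eqref{eq:cdst} and let $\mathbf F_j$ be the columns of $\mathbf F$ belonging to $\gamma_j$. After profiling out $\mu$ and $\sigma^2$, maximizing the marginal likelihood amounts to minimizing
\[
\CV_\lambda\cdot\det\Big(I+\sum_j\lambda_j^{-1}\mathbf F_j\mathbf F_j^\top\Big)^{1/n}.
\]
The restricted likelihood has the same form, with $\mathbf F_j$ replaced by its residual on the unpenalized columns and $n$ reduced by their rank. Generalized cross-validation minimizes $\CV(\thh_\lambda)/(1-\mathrm{df}_\lambda/n)^2$, where $\mathrm{df}_\lambda\le p$ is the trace of the ridge hat matrix.

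We call an estimator \emph{tuned} if $\lambda$ minimizes one of these three criteria over a set containing $[e^{-n},1]^J$.

\subsection{Sensitivity-penalized Stacking}\label{sec:fix}

Fix the design and regard $u_\theta=u_\theta(y)$ as a function of the response vector. A \emph{sensitivity form} is a positive semidefinite quadratic form $\mV$ on $\R^p$, not depending on $y$, with the following property. For each $\theta$ there are numbers $c_k(\theta)$ with $\sum_{k=1}^n c_k(\theta)^2\le\mV(\theta)$ such that
\[
|u_\theta(y)-u_\theta(y')|\le c_k(\theta)\,|y_k-y_k'|
\quad\text{whenever $y$ and $y'$ differ only in coordinate $k$.}
\]
For linear smoothers, $u_\theta=A_\theta y$, and we can take the squared Frobenius norm of $A_\theta$. This covers splines, kernel smoothers and Gaussian process regression with fixed hyperparameters. For nonlinear learners, if $\fh_{j,-k(i)}(X_i)$ is $c_{jil}$-Lipschitz in $y_l$, we can take $\mV(\theta)=J\sum_{i,j,l}w_j(X_i)^2c_{jil}^2$.

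Write $\mathbf g_\theta=(g_\theta(X_i))_{i\le n}$. For $\tau,\eta>0$, the corrected criterion is
\begin{equation}\label{eq:fix}
\CV(\theta)+\tau\mV(\theta)+\eta^{-1}|\mathbf g_\theta-u_\theta|^2 .
\end{equation}
The second term penalizes the dependence of the stack on individual responses. The third penalizes the change caused by refitting. Both are quadratic, so the minimizer solves one linear system.

\section{Theoretical Results}\label{sec:theory}

Except in Theorem~\ref{thm:oracle}, the $Z_i$ are independent copies of $Z=(X,Y)\sim P$, the response is bounded, and $J$ is fixed. We write $g_0(x)=\E[Y\mid X=x]$ and $\|\cdot\|$ for the norm of $L^2(P_X)$. Limits of random quantities are in probability.

\subsection{Motivation}

A \emph{least squares learner} is $\fh_j=\chi_j^\top\bh_j$, where $\bh_j$ minimizes $\sum_i\omega_j(X_i)\{Y_i-\chi_j(X_i)^\top\beta\}^2$. Here $\chi_j$ is a fixed vector of bounded regressors, $0\le\omega_j\le1$, and $\Sigma_j=\E[\omega_j\chi_j\chi_j^\top]$ is invertible. Indicator functions $\omega_j$ give regional regressions. Let $f_j$ be the limit of $\fh_j$, define the leverage function
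\[
h_j(x)=\omega_j(x)\,\chi_j(x)^\top\Sigma_j^{-1}\chi_j(x),
\]
and let $\hh_j$ be its sample version. The standard deletion formula for leave-one-out is
\begin{equation}\label{eq:press}
\fh_{j,-i}(X_i)=\fh_j(X_i)-\frac{\tilde h_j(X_i)}{n}\{Y_i-\fh_j(X_i)\},
\qquad \tilde h_j=\frac{\hh_j}{1-\hh_j/n}.
\end{equation}

Call a weight function $s$ a \emph{relation} if $\sum_js_j\fh_j=0$. Adding $-ns$ to the weights leaves the final predictor unchanged. By \eqref{eq:press}, it changes the $i$th held-out prediction by approximately
\begin{equation}\label{eq:leakls}
\ell(Z_i)=\sum_j s_j(X_i)h_j(X_i)\{Y_i-f_j(X_i)\}.
\end{equation}
So the stacking regression contains a hidden regressor that depends on $Y_i$. The other coefficients adjust to this regressor, and their adjustment remains when it disappears at prediction time.

With constant weights, a relation exists whenever there are more learners than the dimension of a linear model containing them. With flexible weights, \emph{any} two learners have the relation $s=(\fh_2,-\fh_1)$. We first treat exact relations in a fixed basis, and then relations that a growing basis approximates.

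\subsection{Setting for a Fixed Basis}

Let the learners be determined by a joint finite-dimensional estimate $\bh$, so that $g_\theta(x)=\theta^\top\Phi(x,\bh)$. We assume the following.

\begin{enumerate}
\item[(A1)] On a ball around $\beta_0$, the map $\Phi(x,\beta)$ and an estimating function $\psi(z,\beta)$ are twice continuously differentiable in $\beta$, and are uniformly bounded together with these derivatives. We have $\E\psi(Z,\beta_0)=0$, and $H=-\E\,\partial_\beta\psi(Z,\beta_0)$ is invertible. With probability tending to one, $\bh$ and all fold estimates $\bh_{-k}$ solve $\sum_i\psi(Z_i,\beta)=0$ over their training sets. Finally, $|\bh-\beta_0|+\max_k|\bh_{-k}-\beta_0|\to0$.

\item[(A2)] The space of relations $\mN(\beta)=\{\theta:\theta^\top\Phi(X,\beta)=0\text{ a.s.}\}$ has constant dimension $q<p$ near $\beta_0$.
\end{enumerate}

Let the columns of $S\in\R^{p\times q}$ be a basis of $\mN(\beta_0)$. Let the entries of $\phi(x)\in\R^{p-q}$ be an orthonormal basis of the span of $\Phi(\cdot,\beta_0)$ in $L^2(P_X)$. The oracle $g^*$ is the projection of $g_0$ on this span, and $e=Y-g^*(X)$. With the influence function $\xi(z)=H^{-1}\psi(z,\beta_0)$, define
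\[
D(x)=S^\top\partial_\beta\Phi(x,\beta_0),\qquad \ell(Z)=D(X)\xi(Z)\in\R^q .
\]
For least squares learners, $\ell$ is \eqref{eq:leakls}. We allow a penalty $\lambda\,\theta^\top\Pi\theta$ with a fixed positive semidefinite $\Pi$, which includes \eqref{eq:cdst} with equal $\lambda_j$. Put
\begin{gather*}
b=\E[e\,\ell],\qquad \Lambda=\E[\phi(X)\ell^\top],\\
V_0=\E[\ell\ell^\top]-\Lambda^\top\Lambda,\qquad
V_1=\E\big[D(X)\,\E[\xi\xi^\top]\,D(X)^\top\big],\qquad V_2=S^\top\Pi S .
\end{gather*}
The vector $b$ measures how much the hidden regressor reveals about the residual. The matrix $\Lambda$ measures its correlation with the legitimate regressors.

\begin{enumerate}
\item[(A3)] $V_0$ is positive definite.
\end{enumerate}

\begin{remark}[On the assumptions]
Condition (A1) is the usual regularity for smooth $M$-estimators, with no correct specification required. It holds for least squares learners when $K\to\infty$. Condition (A2) holds for an open dense set of $\beta_0$, because rank is lower semicontinuous. For $q=1$, (A3) follows from $b\ne0$. Relations that hold for every $\beta$, such as those due to a redundant basis function, should first be removed by reparametrization.
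\end{remark}

\subsection{Exact Bias for a Fixed Basis}

We measure the excess risk against the best combination of the refitted learners,
\[
\mE_n=\|\gh-g_0\|^2-\min_{\theta\in\R^p}\|g_\theta-g_0\|^2 .
\]
Let $\zeta_n=n^{-1/2}\sum_i e_i\phi(X_i)$, which is asymptotically normal with mean zero.

\begin{theorem}\label{thm:fixed}
Assume (A1)--(A3) and let $K\to\infty$ at any rate, including $K=n$. Let $\lambda=o(\sqrt n)$ be nonrandom, and suppose that $\lambda\equiv0$ or that $V_2$ is positive definite. Set
\[
\kappa=m+n\lambda,\qquad \Omega=V_0+(m-1)V_1+n\lambda V_2 .
\]
\begin{enumerate}
\item[(i)] The predictor minimizing $\CV(\theta)+\lambda\theta^\top\Pi\theta$ satisfies, in $L^2(P_X)$,
\[
\gh=g^*-\phi^\top\Lambda\Omega^{-1}b+O_P(n^{-1/2})+o_P(\kappa^{-1}).
\]
Moreover,
\[
\mE_n=\big|n^{-1/2}\zeta_n-\Lambda\Omega^{-1}b\big|^2+o_P(n^{-1}+\kappa^{-2}).
\]
\item[(ii)] Every tuned predictor is within $O_P(\sqrt{\log n/n})$ of the unpenalized predictor in $L^2(P_X)$.
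\end{enumerate}
In particular, leave-one-out stacking, unpenalized or tuned, converges to $g^*-\phi^\top\Lambda V_0^{-1}b$. It converges to the oracle if and only if $\Lambda V_0^{-1}b=0$.
\end{theorem}

The bias term is zero when $q=0$. It is also zero when all learners are correctly specified least squares learners, since then $\E[\ell\mid X]=0$. Stacking is normally used when some learners are misspecified. When there is one relation, part (i) immediately gives the following thresholds.

\begin{corollary}\label{cor:threshold}
In Theorem~\ref{thm:fixed}(i), let $q=1$, $b\ne0$ and $\Lambda\ne0$. Then
\[
\mE_n\to0\iff m+n\lambda\to\infty,\qquad
\mE_n=O_P(1/n)\iff \liminf_{n\to\infty}\frac{m+n\lambda}{\sqrt n}>0 .
\]
Without a penalty these conditions are $K=o(n)$ and $K=O(\sqrt n)$. For $K\gg\sqrt n$, the excess risk then has exact order $K^2/n^2$.
\end{corollary}

A very small ridge penalty would therefore be enough, but part (ii) shows that the tuning criteria do not select it. For leave-one-out, the hidden regressor improves the log-likelihood by an amount of order $n$. Admitting weights of size $n$ costs only an amount of order $\log n$.

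\subsection{Growing Bases}

In this subsection all learners are least squares learners, $X\in[0,1]^d$, and $m=1$. Write $f=(f_j)_j$, $h=(h_j)_j$ and $h\circ f=(h_jf_j)_j$ as vectors in $\R^J$.

Call a sequence of bases, with $M=M_n$ functions bounded by one, \emph{rich} if there is a dense linear subspace $\mT$ of $C([0,1]^d)$ with the following property. For each $t\in\mT$, and for $\chi$ equal to $1$ or to any regressor of any learner, there are $c_n\in\R^M$ with
\begin{equation}\label{eq:rich}
\sup_x|t(x)\chi(x)-E(x)^\top c_n|=o(1/n),\qquad M\log(n+|c_n|)=o(n).
\end{equation}
Lemma~\ref{lem:rich} verifies this for both types of basis suggested for CDST:
\begin{itemize}
\item the Gaussian functions $\exp(-|x-a/\nu|^2/2)$, $a\in\{0,\ldots,\nu\}^d$, when the regressors are polynomials and $\log n\le\nu\le n^{1/(d+2)}$;
\item tensor product B-splines of order $r$ on equally spaced knots, when the regressors are $C^r$ and $n^{d/r}\ll M\ll n/\log n$.
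\end{itemize}

\begin{theorem}\label{thm:rich}
Let the basis be rich, and let $f(X)$ and $h(X)$ be linearly independent almost surely. Let $\thh$ be an unpenalized or tuned leave-one-out estimator.
\begin{enumerate}
\item[(i)] $\CV(\thh)/n\to0$. This remains true if finitely many arbitrary learners with uniformly bounded predictions are added.
\item[(ii)] If $J=2$ and $\Var(Y\mid X)>0$ almost surely, then $\gh(X)\to g^\sharp(X)$ at an independent test point, where
\[
g^\sharp=\frac{(h_2-h_1)f_1f_2}{f_1h_2-f_2h_1}.
\]
Consequently $P(\|\gh-g_0\|>c)\to1$ for every $c<\|g^\sharp-g_0\|$, where the last norm may be infinite.
\item[(iii)] Suppose that $f(X)$, $h(X)$ and $(h\circ f)(X)$ are linearly independent almost surely. For every $g\in L^2(P_X)$ and $\epsilon>0$, with probability tending to one there is a $\theta$ with $\CV(\theta)/n\le\epsilon$ and $\|g_\theta-g\|\le\epsilon$.
\end{enumerate}
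\end{theorem}

Part (i) is not ordinary overfitting, since the number of parameters is $o(n)$ and may be polylogarithmic. In part (ii),
\[
g^\sharp-f_2=\frac{h_1f_2\,(f_2-f_1)}{f_1h_2-f_2h_1}.
\]
Thus a correct learner $f_2=g_0$ is spoiled wherever $h_1g_0\ne0$ and the other learner is wrong.

Part (iii) says that with three or more learners, every function is asymptotically as good as every other in the eyes of the criterion. The minimizer is then decided by finer properties of the basis. We can identify it for piecewise constant weights in one dimension.

\begin{theorem}\label{thm:local}
Let $d=1$, $\omega_j\equiv1$ and $\chi_j\in C^\infty[0,1]$. Suppose that the density of $X$ is bounded away from zero and infinity, $g_0$ is continuous, and $\Var(Y\mid X)$ is bounded away from zero. Fit weights that are constant on each of $\lceil n^\alpha\rceil$ equal intervals by unpenalized leave-one-out stacking, where $0<\alpha<1$.

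Assume that $1/\alpha$ is not in the list $J-1,J-3,J-5,\ldots$, and let $L$ be the number of entries of this list exceeding $1/\alpha$. Fix a point $x$ at which the $J\times J$ matrix
\[
\mathbf W=\big(f,f',\ldots,f^{(J-L-1)},\;h,h',\ldots,h^{(L-1)}\big)
\]
is invertible; for $L=0$ the columns involving $h$ are absent.
\begin{enumerate}
\item[(i)] If $L=0$, that is, $\alpha(J-1)<1$, then $\gh(x)\to g_0(x)$.
\item[(ii)] If $L\ge1$, then
\[
\gh(x)\to
\frac{\det\big(f,\ldots,f^{(J-L-1)},\;h\circ f,\;h',\ldots,h^{(L-1)}\big)}
     {\det\big(f,\ldots,f^{(J-L-1)},\;h,\;h',\ldots,h^{(L-1)}\big)}(x).
\]
\end{enumerate}
\end{theorem}

The limit in (ii), like $g^\sharp$, depends on $P$ only through $f$ and $h$. It does not change if a function orthogonal to all the regressors is added to $g_0$. So the stack learns nothing about the part of $g_0$ that the base models miss, which is the part that varying weights were meant to capture. Also, for any fixed $\alpha$, enlarging the library to $J>1+1/\alpha$ learners moves the method from (i) to (ii).

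\subsection{Oracle Inequality}

We now condition on the design and allow any folds, including leave-one-out. Let $Y_i=g_0(X_i)+\varepsilon_i$ with independent centered errors satisfying $\E\varepsilon_i^4\le\sigma^4$. The errors may be heteroskedastic and unbounded. Write $\mathbf g_0=(g_0(X_i))_{i\le n}$.

\begin{theorem}\label{thm:oracle}
Let the base learners be arbitrary subject to having a sensitivity form $\mV$, and let $\tau>0$. There is a random variable $\rho\ge0$ with
\[
\E\rho\le p\,(\sigma^2+8\sigma^4/\tau)
\]
for which the following statements hold.
\begin{enumerate}
\item[(i)] For every convex $Q$, possibly depending on the data, any minimizer $\thh$ of $\CV+\tau\mV+Q$ satisfies
\[
|u_{\thh}-\mathbf g_0|^2+\tau\mV(\thh)+Q(\thh)
\le\inf_{\theta\in\R^p}\big\{|u_\theta-\mathbf g_0|^2+\tau\mV(\theta)+Q(\theta)\big\}+\rho .
\]
\item[(ii)] Any minimizer $\thh$ of \eqref{eq:fix} satisfies
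\[
\frac{|\mathbf g_{\thh}-\mathbf g_0|^2}{1+\eta}
\le\inf_{\theta\in\R^p}\Big\{(1+\eta)|\mathbf g_\theta-\mathbf g_0|^2+\tau\mV(\theta)
+\Big(1+\frac2\eta\Big)|\mathbf g_\theta-u_\theta|^2\Big\}+\rho .
\]
\end{enumerate}
\end{theorem}

For least squares learners, bounded responses and leave-one-out, each held-out prediction gives weight $O(1/n)$ to each response, with probability tending to one. Together with \eqref{eq:press}, this bounds both $\mV(\theta)$ and $n|\mathbf g_\theta-u_\theta|^2$ by $C\max_{i,j}w_j(X_i)^2$. The choice $\tau=1$, $\eta=1/n$ then gives, for every basis,
\begin{equation}\label{eq:lsoracle}
\frac1n|\mathbf g_{\thh}-\mathbf g_0|^2
\le\inf_{\theta\in\R^p}\Big\{\frac1n|\mathbf g_\theta-\mathbf g_0|^2+\frac Cn\max_{i,j}w_j(X_i)^2\Big\}+O_P\Big(\frac pn\Big).
\end{equation}
The leading constant is one, and $p/n$ is the optimal rate of linear aggregation even for nonrandom learners \citep{tsybakov}.

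\begin{remark}[New covariates]
Inequality \eqref{eq:lsoracle} concerns the design points. For least squares learners, all $g_\theta$ lie in a nonrandom vector space of dimension $O(p)$. If the predictor is clipped at a bound for $|Y|$, its empirical and population squared errors differ by $O_P(\sqrt{p/n})$, by the uniform law for VC-subgraph classes \citep[Sections 2.6 and 2.14]{vw}.
\end{remark}

\section{Examples}\label{sec:examples}

In all cases $Y=g_0(X)+\varepsilon$, where $\varepsilon$ is bounded, centered and independent of $X$, with variance $\sigma^2>0$. The library always contains a correctly specified linear regression. By \eqref{eq:lsoracle}, the corrected estimator therefore has average squared error $O_P(p/n)$ in every case.

\subsection*{Case 1: Constant Weights and Subset Regressions}

Let $X=(X_{(1)},X_{(2)})$ be a pair of symmetric random signs with correlation $r\in(-1,1)$, $r\ne0$, and let $g_0(x)=x_1+x_2$. Regress without intercept on $x_1$, on $x_2$, and on both. Then
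\[
f=\big((1+r)x_1,\ (1+r)x_2,\ x_1+x_2\big),\qquad
h=\Big(1,\ 1,\ \frac{2(1-rx_1x_2)}{1-r^2}\Big).
\]
There is one relation, $s=(-1,-1,1+r)$. With $c=4r/(1-r)$, equation \eqref{eq:leakls} gives
\[
\ell=c\,\mathbf 1\{X_{(1)}\ne X_{(2)}\}\,\varepsilon-(1-r)g_0(X).
\]
Hence $\phi^\top\Lambda=-(1-r)g_0$ and $b/V_0=1/c$. By Theorem~\ref{thm:fixed}, classical leave-one-out stacking satisfies
\[
\gh\ \longrightarrow\ \frac{(1+r)^2}{4r}\,g_0
\]
at every positive noise level. For $r<0$ the limit has the wrong sign and is worse than each base learner. At $r=-1/3$ it is $-g_0/3$.

Adding the empty regression and requiring the four weights to sum to one gives the same estimator, so that constraint does not help. Nonnegativity excludes the relation $s$, which has mixed signs. This gives an asymptotic reason for the constraint of \citet{breiman}.

\subsection*{Case 2: Linear Weights}

Let $X$ be uniform on $[0,1]$, put $v=\sqrt{12}\,(x-1/2)$, and let $g_0=1+v$. Stack the sample mean and simple linear regression with weights $w_j=\mu_j+\gamma_jv$ and penalty $\lambda(\gamma_1^2+\gamma_2^2)$. Here
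\[
f=(1,\,1+v),\qquad h=(1,\,1+v^2),\qquad s=(1+v,\,-1).
\]
For an observation $Z'$ with standardized covariate $v'$ and error $\varepsilon'$,
\[
D(x)\xi(Z')=(1+v)v'+v(1-v')\varepsilon'.
\]
Since $\E v^4=9/5$, we get $\phi^\top\Lambda=v(1+v)$, $b=-\sigma^2$, $V_0=14\sigma^2/5$, $V_1=2(1+\sigma^2)$ and $V_2=1$. Therefore
\[
\gh=g_0+\frac{\sigma^2\,v(1+v)}{14\sigma^2/5+2(m-1)(1+\sigma^2)+n\lambda}
+O_P(n^{-1/2})+o_P(\kappa^{-1}).
\]
Tuned leave-one-out CDST converges to $g_0+5v(1+v)/14$. Constant-weight stacking of the same learners has $q=0$ and is consistent.

The failures in Cases 1 and 2 do not depend on special features of $P$. For either library, the coefficients of the bias are rational functions of finitely many moments. Mix any boundedly supported law with the law of the example. The bias is then nonzero for all but finitely many mixing proportions.

\subsection*{Case 3: Radial Basis Weights}

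Keep the data and learners of Case 2, and use $\lceil\log n\rceil+1$ equally spaced Gaussian radial basis functions. Theorem~\ref{thm:rich} gives the limit
\[
g^\sharp=\frac{v(1+v)}{v-1}.
\]
The pole $v=1$ lies inside the range $[-\sqrt3,\sqrt3]$ of $v$. So the risk of tuned leave-one-out CDST tends to infinity in probability, while its average cross-validation error tends to zero. Clipping the predictions does not restore consistency.

\subsection*{Case 4: Piecewise Constant Weights}

Let $X$ be uniform on $[0,1]$. Take $J\ge3$ learners with the single regressors $\chi_j(x)=e^{a_jx}$, where $a_1<\cdots<a_J$, and let $g_0=\chi_1$. Then $f_j$ and $h_j$ are positive multiples of $e^{a_jx}$ and $e^{2a_jx}$. The $f_j$ are linearly independent on every interval, so there is no exact relation.

The Laplace expansion of $\det\mathbf W$ is a sum of exponentials. Its largest exponent occurs once, with a nonzero product of Vandermonde determinants in the coefficient. Thus Theorem~\ref{thm:local} applies for every $L$ at all but finitely many points. For $L=1$ the limit is
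\[
\frac{\sum_jt_jh_j}{\sum_jt_jh_j/f_j},\qquad t_j=\prod_{k\ne j}(a_j-a_k)^{-1}.
\]
This meromorphic function is asymptotic to $f_J$ as $x\to\infty$. It therefore differs from $g_0$ at all but finitely many points of $[0,1]$, and the threshold $\alpha=1/(J-1)$ is sharp.

\section{Concluding Remarks}\label{sec:conclusion}

Each leave-one-out prediction omits its own response, but a combination of them with large fitted weights can recover it. Flexible covariate-dependent weights make such combinations available automatically, and likelihood-based tuning selects them. For a fixed basis, it is enough to use $K=O(\sqrt n)$ folds with $K\to\infty$, or a constant ridge parameter that penalizes every relation. Criterion \eqref{eq:fix} is valid for any basis.

Three limitations should be noted. First, the statements about tuning concern global optima. A local method such as the EM algorithm may stop at another stationary point, and we make no claim about the numerical experiments of \citet{ws}. Second, the exact limits are proved for parametric learners, and Theorem~\ref{thm:local} is one-dimensional. For libraries that also contain forests or boosting, Theorem~\ref{thm:rich}(i) shows that the criterion collapses but does not identify the limit. Third, Theorem~\ref{thm:oracle} requires a known sensitivity form, which may be unavailable for discontinuous learners.

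\section*{Appendix A: Tuning Criteria and Rich Bases}

\begin{lemma}\label{lem:tuning}
Let $p\le n/2$ and let $\thh$ be tuned. For every $\theta$ with $1+|\theta|^2\le e^n$,
\[
\CV(\thh)\le\{\CV(\theta)+1\}\,\big\{e+|\mathbf F|^2(1+|\theta|^2)\big\}^{4p/n}.
\]
\end{lemma}

\begin{proof}
Each criterion in Section~\ref{sec:tuning} is at least $\CV(\thh_\lambda)$ and at most
$\CV_\lambda\{e+|\mathbf F|^2/\min_j\lambda_j\}^{4p/n}$.
For the likelihoods, this holds because the matrix in the determinant has at most $p$ eigenvalues different from one. For generalized cross-validation, use $-\log(1-x)\le2x$ on $[0,1/2]$. Now compare the optimum with the choice $\lambda_j=1/(1+|\theta|^2)$ for all $j$, for which $\CV_\lambda\le\CV(\theta)+1$.
\end{proof}

\begin{lemma}\label{lem:rich}
The two bases listed after \eqref{eq:rich} are rich.
\end{lemma}

\begin{proof}
For B-splines let $\mT$ be the polynomials. The spline quasi-interpolant of a fixed $C^r$ function has uniform error $O(M^{-r/d})$ and uniformly bounded coefficients \citep[Chapter 12]{schumaker}. This gives \eqref{eq:rich}.

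For the Gaussian basis let $\mT$ consist of the polynomials multiplied by $e^{-|x|^2/2}$. The function $e^{-|x|^2/2}e^{a^\top x/\nu}$ is a bounded multiple of a basis function. By taking products over coordinates, it suffices to approximate a fixed power $x^r$ on $[0,1]$ by combinations of $e^{ax/\nu}$, $0\le a\le\nu$.

Interpolate $c\mapsto e^{cx}$ at the nodes $a/\nu$ with Lagrange polynomials $l_a$, and differentiate $r$ times at $c=0$. By Rolle's theorem, the $r$th derivative of the interpolant interpolates $x^re^{cx}$ at $\nu+1-r$ points of $[0,1]$. The interpolation remainder formula gives
\[
\Big|x^r-\sum_{a=0}^\nu l_a^{(r)}(0)\,e^{ax/\nu}\Big|\le\frac{e}{(\nu+1-r)!}.
\]
This is $o(1/n)$ when $\nu\ge\log n$. Also $|l_a^{(r)}(0)|\le\nu^{\nu+r}$. Hence $M\log(n+|c_n|)=O(\nu^{d+1}\log\nu)=o(n)$.
\end{proof}

\section*{Appendix B: Proofs}

In the asymptotic proofs we work on events whose probability tends to one. The letter $C$ denotes constants independent of $n$.

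\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
If $t^\top V_1t=0$, then $t^\top D(X)$ annihilates the range of $\E[\xi\xi^\top]$ almost surely. Then $t^\top\ell=0$, and (A3) forces $t=0$. So $V_1$ is positive definite, and all eigenvalues of $\Omega$ have exact order $\kappa$.

\medskip\noindent\emph{Step 1: coordinates.}
The matrix $\E[\Phi(X,\beta)\Phi(X,\beta)^\top]$ is continuously differentiable in $\beta$ and has constant rank. So the orthogonal projection on its kernel $\mN(\beta)$ is continuously differentiable. Apply this projection to $S$ to define $S(\beta)$, and put $\hat S=S(\bh)$. By continuity in $\beta$, the identity $S(\beta)^\top\Phi(x,\beta)=0$ holds for all $\beta$ near $\beta_0$ and all $x$ outside one null set.

Choose $U$ with $\phi=U^\top\Phi(\cdot,\beta_0)$. The matrix $(U,\hat S)$ is invertible, so we can write $\theta=Ua-n\hat St$. Then
\[
g_\theta=a^\top\hat\phi,\qquad u_{\theta,i}=a^\top\phi_i+t^\top\hat\ell_i ,
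\]
where $\hat\phi=U^\top\Phi(\cdot,\bh)$, $\phi_i=U^\top\Phi(X_i,\bh_{-k(i)})$ and
$\hat\ell_i=n\hat S^\top\{\Phi(X_i,\bh)-\Phi(X_i,\bh_{-k(i)})\}$.
Put $\Delta_k=n(\bh-\bh_{-k})$ and $\hat D=\hat S^\top\partial_\beta\Phi(\cdot,\bh)$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\phi_i=\hat\phi(X_i)+O(|\Delta_{k(i)}|/n),\qquad
\hat\ell_i=\hat D(X_i)\Delta_{k(i)}+O(|\Delta_{k(i)}|^2/n).
\end{equation}

Let $a^*=\E[\phi(X)Y]$, and let $\tilde a$ be the least squares coefficient of $Y_i$ on $\hat\phi(X_i)$. Write $\hat\vartheta=(\bh,\tilde a)$ and $\vartheta_0=(\beta_0,a^*)$. The usual expansion of the estimating equations gives $\hat\vartheta-\vartheta_0=O_P(n^{-1/2})$.

\medskip\noindent\emph{Step 2: sums over folds.}
This step extends the classical deletion expansion \citep{stone77} to all fold sizes. Call $F(z,\vartheta)$ regular if it is bounded and Lipschitz in $\vartheta$ near $\vartheta_0$, uniformly in $z$. Define
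\[
\hat F_k=\sum_{i\in I_k}\{F(Z_i,\hat\vartheta)-\E F(Z,\vartheta_0)\},
\]
and define $F_k$ in the same way with $\vartheta_0$ in place of $\hat\vartheta$. Since $\max_k|\hat F_k-F_k|=O_P(m/\sqrt n)$, we have $n^{-1}\sum_k|\hat F_k-F_k|^2=O_P(1/K)$. The $F_k$ are independent, with fourth moments $O(m^2)$. For scalar regular $F,F'$, the variance of $n^{-1}\sum_kF_kF'_k$ is thus $O(1/K)$, and
\begin{equation}\label{eq:cov}
\frac1n\sum_k\hat F_k\hat F_k'\to\mathrm{Cov}\{F(Z,\vartheta_0),F'(Z,\vartheta_0)\}.
\end{equation}

Both $\psi$ and $\Psi=\partial_\beta\psi$ are regular, and $\sum_k\hat\psi_k=0$. Subtracting the two estimating equations gives $H_k\Delta_k=\hat\psi_k$, where
\[
H_k=-\frac1n\sum_{i\notin I_k}\int_0^1\Psi\big(Z_i,\bh-s\Delta_k/n\big)\,ds
=\bar H+\frac{\hat\Psi_k}{n}+O\Big(\frac{|\Delta_k|}{n}\Big).
\]
Here $\bar H=-n^{-1}\sum_i\Psi(Z_i,\bh)-H/K$ does not depend on $k$ and tends to $H$. By (A1) and $|\hat\Psi_k|\le Cm$, we have $\max_k|H_k-H|\to0$. Hence $|\Delta_k|\le C|\hat\psi_k|\le Cm$, and
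\[
|\Delta_k-\bar H^{-1}\hat\psi_k|\le\frac Cn\big(|\hat\Psi_k|+|\hat\psi_k|\big)|\hat\psi_k|\le\frac CK|\hat\psi_k| .
\]
Let $\Xi_k=\sum_{i\in I_k}\xi(Z_i)$. Using \eqref{eq:cov} with the first and the second bound respectively, we obtain
\begin{equation}\label{eq:folds}
\frac1K\sum_k\Delta_k=O_P(1/K),\qquad \frac1n\sum_k|\Delta_k-\Xi_k|^2\to0 .
\end{equation}
In particular $n^{-1}\sum_i|\Delta_{k(i)}|^2=O_P(m)$. For every scalar regular $F$, equations \eqref{eq:cov} and \eqref{eq:folds} give
\begin{equation}\label{eq:key}
\frac1n\sum_iF(Z_i,\hat\vartheta)\Delta_{k(i)}
=\frac1n\sum_k\hat F_k\Delta_k+\E F(Z,\vartheta_0)\,\frac1K\sum_k\Delta_k
\to\E[F(Z,\vartheta_0)\xi(Z)] .
\end{equation}

\medskip\noindent\emph{Step 3: moments of the stacking regression.}
Let $r_i=Y_i-\tilde a^\top\phi_i$. We claim that
\begin{gather}
\frac1n\sum_i\phi_i\phi_i^\top\to I,\qquad
\frac1n\sum_i\phi_i\hat\ell_i^\top\to\Lambda,\qquad
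\frac1n\sum_ir_i\hat\ell_i\to b,\label{eq:m1}\\
\frac1n\sum_i\phi_ir_i=O_P(1/n),\qquad
\frac1n\sum_i\hat\ell_i\hat\ell_i^\top=\E[\ell\ell^\top]+(m-1)V_1+o_P(m).\label{eq:m2}
\end{gather}
The first limit in \eqref{eq:m1} follows from (A1). For the other two, substitute \eqref{eq:taylor}. The remainders contribute $O_P(m/n)$, and \eqref{eq:key} applies to the main terms.

For the first statement in \eqref{eq:m2}, put
\[
F^\circ(z,\beta,a)=U^\top\Phi(x,\beta)\{y-a^\top U^\top\Phi(x,\beta)\},
\]
so that $\sum_iF^\circ(Z_i,\hat\vartheta)=0$. Expanding in $\beta$ gives
\[
\frac1n\sum_i\phi_ir_i=-\frac1{n^2}\sum_i\partial_\beta F^\circ(Z_i,\hat\vartheta)\Delta_{k(i)}+O_P(m/n^2),
\]
which is $O_P(1/n)$ by \eqref{eq:key}.

For the last statement, \eqref{eq:taylor} and \eqref{eq:folds} give $n^{-1}\sum_i|\hat\ell_i-D(X_i)\Xi_{k(i)}|^2=o_P(m)$. The $K$ matrices
\[
m^{-2}\sum_{i\in I_k}D(X_i)\Xi_k\Xi_k^\top D(X_i)^\top
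\]
are independent, have bounded second moments, and have mean $\{\E[\ell\ell^\top]+(m-1)V_1\}/m$. Chebyshev's inequality completes the proof of \eqref{eq:m2}.

\medskip\noindent\emph{Step 4: the normal equations.}
Put $\delta=a-\tilde a$. The criterion divided by $n$ is
\[
\frac1n\sum_i(r_i-\delta^\top\phi_i-t^\top\hat\ell_i)^2
+\frac\lambda n\big|\Pi^{1/2}(U\tilde a+U\delta-n\hat St)\big|^2 .
\]
Its normal equations are $G\delta+\hat\Lambda t=c$ and $\hat\Lambda^\top\delta+Wt=\hat b$. By Step 3,
\begin{gather*}
G=I+o_P(1),\qquad c=O_P\{(1+\lambda)/n\},\qquad W=\Omega+\Lambda^\top\Lambda+o_P(\kappa),\\
\hat\Lambda=\Lambda+o_P(1)+O_P(\lambda),\qquad \hat b=b+o_P(1)+O_P(\lambda).
\end{gather*}
Since $(\lambda+\lambda^2)/\kappa\le(1+\lambda)/n=o(n^{-1/2})$, the Schur complement satisfies
\[
\hat\Omega=W-\hat\Lambda^\top G^{-1}\hat\Lambda=\Omega+o_P(\kappa).
\]
Thus $t=\hat\Omega^{-1}(\hat b-\hat\Lambda^\top G^{-1}c)$, where $\hat\Lambda^\top G^{-1}c=o_P(1)$, and
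\[
\delta=G^{-1}(c-\hat\Lambda t)=-\Lambda\Omega^{-1}b+o_P(\kappa^{-1}+n^{-1/2}).
\]
This proves the expansion of $\gh=(\tilde a+\delta)^\top\hat\phi$.

Let $a_n^*$ be the coefficient of the $L^2(P_X)$ projection of $g_0$ on $\hat\phi$. Then $a_n^*-a^*=O_P(n^{-1/2})$, and $F^\circ(\cdot,\bh,a_n^*)$ has $P$-mean zero. With $\mathbb P_n$ the empirical measure,
\[
\tilde a-a_n^*=(\mathbb P_n\hat\phi\hat\phi^\top)^{-1}(\mathbb P_n-P)F^\circ(\cdot,\bh,a_n^*)
=n^{-1/2}\zeta_n+o_P(n^{-1/2}),
\]
by a second-order Taylor expansion at $\vartheta_0$. Since $\mE_n=\|(\tilde a+\delta-a_n^*)^\top\hat\phi\|^2$, part (i) follows.

\medskip\noindent\emph{Step 5: tuning.}
Let $\thh_0$ be the unpenalized minimizer. Step 4 gives $|\thh_0|=O_P(n)$. Also $|\mathbf F|^2=O_P(n)$ and $\CV(\thh_0)\le\sum_iY_i^2\le Cn$. Lemma~\ref{lem:tuning} yields
\[
|\mathbf F(\thh-\thh_0)|^2=\CV(\thh)-\CV(\thh_0)=O_P(\log n).
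\]
For $\lambda=0$, the empirical Gram matrix of $(\phi_i,\hat\ell_i)$ has smallest eigenvalue bounded away from zero. Indeed, $G\to I$, $\hat\Lambda$ is bounded, and $\hat\Omega$ is bounded below. So the $a$-coordinates of $\thh$ and $\thh_0$ differ by $O_P(\sqrt{\log n/n})$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rich}]
\emph{Parts (i) and (iii).}
Fix a skew-symmetric $J\times J$ matrix $T(x)$ and a vector $t(x)$, both with entries in $\mT$. Consider the weight function $nT\fh+t$. By \eqref{eq:rich}, it is approximated uniformly to within $o_P(1)$ by weights whose coefficient vector $\theta^\circ$ satisfies $p\log(n+|\theta^\circ|)=o_P(n)$. Because $\fh^\top T\fh=0$, equation \eqref{eq:press} gives, uniformly in $x$ and $i$,
\begin{align*}
g_{\theta^\circ}&=t^\top f+o_P(1),\\
Y_i-u_{\theta^\circ,i}&=(1+h^\top Tf)(X_i)\,Y_i-\{t^\top f+(h\circ f)^\top Tf\}(X_i)+o_P(1).
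\end{align*}

If a bounded measurable matrix $\mathbf M(x)$ has full row rank almost surely, then the functions $\mathbf Mv$, where $v$ has entries in $\mT$, are dense in $L^2(P_X)$. Indeed, a function $z$ orthogonal to all of them satisfies $\mathbf M^\top z=0$ almost surely, so $z=0$.

At a point where $f\ne0$, the vectors $Tf$ fill the orthogonal complement of $f$. If $f$ and $h$ are independent, the linear map
\[
(T,t)\mapsto\big(h^\top Tf,\ t^\top f+(h\circ f)^\top Tf\big)
\]
is therefore onto $\R^2$. So we can bring its value arbitrarily close to $(-1,0)$ in $L^2(P_X)$. For any $\epsilon>0$, this gives $\CV(\theta^\circ)/n\le\epsilon$ with probability tending to one. Part (i) follows for the unpenalized estimator. For a tuned estimator it follows from Lemma~\ref{lem:tuning}, since $|\mathbf F|^2=O_P(np)$. Additional learners are given weight zero in $\theta^\circ$.

Under the hypothesis of (iii), appending the coordinate $t^\top f$ makes the map onto $\R^3$. Approximating $(-1,0,g)$ proves (iii).

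\medskip\noindent\emph{Part (ii).}
For the fitted weights put $v_j=w_j/(1-\hh_j/n)$, and define
\[
A=1+n^{-1}v^\top\hh,\qquad B=v^\top\fh .
\]
By \eqref{eq:press}, $\CV(\thh)=\sum_i\{A(X_i)Y_i-B(X_i)\}^2$ exactly. Fix $\epsilon>0$ and let
\[
\mathcal A=\{(x,y):|A(x)y-B(x)|>\epsilon\}.
\]
Part (i) and Markov's inequality give $\mathbb P_n(\mathcal A)\to0$.

The function $\pi=(1-\hh_1/n)(1-\hh_2/n)$ is positive. The two functions $\pm\pi(Ay-B)-\epsilon\pi$ lie in a nonrandom vector space of dimension $O(M)$, because $\fh_j$ and $\hh_j$ lie in fixed finite-dimensional spaces. The positivity sets of a vector space of dimension $k$ have VC dimension at most $k$ \citep{dudley}. Over such a class, $\sup|\mathbb P_n-P|=O_P(\sqrt{k/n})$ \citep[Sections 2.6 and 2.14]{vw}. The set $\mathcal A$ is a disjoint union of two such sets, and $M=o(n)$. Hence $P(\mathcal A)\to0$. In other words, $A(X)Y-B(X)\to0$ in probability, jointly over the sample and an independent pair $(X,Y)$.

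Let $Y'$ be a conditionally independent copy of $Y$ given $X$. Then $A(X)(Y-Y')\to0$. For $\varsigma>0$ put
\[
\mathcal X_\varsigma=\{x:P(|Y-Y'|>\varsigma\mid X=x)>\varsigma\}.
\]
We have
\[
\varsigma\,P(|A(X)|>\epsilon,\ X\in\mathcal X_\varsigma)\le P(|A(X)(Y-Y')|>\epsilon\varsigma)\to0 .
\]
Since $\Var(Y\mid X)>0$, the probability of $\mathcal X_\varsigma$ increases to one as $\varsigma\downarrow0$. Therefore $A(X)\to0$, and then $B(X)\to0$.

Wherever $\fh$ and $\hh$ are independent in $\R^2$, write $\hh\circ\fh=\hat c\,\fh+\gh^\sharp\,\hh$. By Cramer's rule, $\gh^\sharp(X)\to g^\sharp(X)$ and $\hat c(X)=O_P(1)$. Finally,
\[
\gh=v^\top\fh-n^{-1}v^\top(\hh\circ\fh)=(1-\hat c/n)B+(1-A)\,\gh^\sharp ,
\]
so $\gh(X)\to g^\sharp(X)$. For each $C$, bounded convergence gives
\[
\int\min\{(\gh-g_0)^2,C\}\,dP_X\to\int\min\{(g^\sharp-g_0)^2,C\}\,dP_X .
\]
Letting $C\to\infty$ proves the statement about the risk.
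\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\delta=1/\lceil n^\alpha\rceil$ and $N=J-L$. The criterion separates over intervals. Consider the interval containing $x$, with weight vector $w\in\R^J$. Let $|\cdot|_x$ be the root mean square over its observations, and put $z_i=(X_i-x)/\delta$.

With $\tilde f_j=\fh_j/(1-\hh_j/n)$, equation \eqref{eq:press} gives the held-out and final predictions
\begin{equation}\label{eq:local}
u_{w,i}=w^\top\{\tilde f(X_i)-n^{-1}\tilde h(X_i)Y_i\},\qquad
w^\top\fh=w^\top\tilde f-n^{-1}w^\top(\tilde h\circ\fh).
\end{equation}
The functions $\tilde f$ and $\tilde h$ converge to $f$ and $h$ uniformly, together with each derivative. Introduce the coordinates
\[
c_r=\frac{\delta^r}{r!}\,w^\top\tilde f^{(r)}(x)\quad(0\le r<N),\qquad
d_l=-\frac{\delta^l}{n\,l!}\,w^\top\tilde h^{(l)}(x)\quad(0\le l<L).
\]
Since $\mathbf W$ is invertible, they determine $w$, and
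\[
|w|\le Ca_n|(c,d)|,\qquad a_n=\delta^{1-N}+n\delta^{1-L}\mathbf 1\{L\ge1\}.
\]
Taylor's theorem gives
\begin{equation}\label{eq:jet}
u_{w,i}=\sum_{r<N}c_rz_i^r+Y_i\sum_{l<L}d_lz_i^l+O(\epsilon_n|w|),\qquad
\epsilon_n=\delta^N+\delta^L/n .
\end{equation}

The definition of $L$ ensures that $a_n\epsilon_n\to0$. For $L=0$, the product equals $\delta+\delta^{1-J}/n$, and $1/\alpha>J-1$. For $L\ge1$, it equals
\[
2\delta+\delta^{-(J-2L-1)}/n+n\delta^{J-2L+1},
\]
and $J-2L-1<1/\alpha<J-2L+1$. So the remainder in \eqref{eq:jet} is $o(1)|(c,d)|$, uniformly in $w$ and $i$.

Let $p_c$ and $p_d$ be the two polynomials in \eqref{eq:jet}. Conditionally on $X$ lying in the interval, $z=(X-x)/\delta$ has a density bounded below on a unit subinterval of $[-1,1]$. Under this conditional law,
\[
\E\{p_c(z)+Yp_d(z)\}^2=\E\big[\{p_c(z)+g_0(X)p_d(z)\}^2+\Var(Y\mid X)\,p_d(z)^2\big]\ge|(c,d)|^2/C .
\]
The regressors $z^r$ and $z^lY$ are bounded, and the number of observations in the interval tends to infinity. Their empirical Gram matrix therefore obeys a bound of the same form. Hence
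\begin{equation}\label{eq:coercive}
|u_w|_x\ge|(c,d)|/C\quad\text{for all }w .
\end{equation}
Let $\hat w$ be the minimizer, with coordinates $(\hat c,\hat d)$.

Suppose $L=0$. By \eqref{eq:jet}, the regression is a local polynomial regression whose regressors are perturbed uniformly by $o_P(1)$. Continuity of $g_0$ gives $\hat c\to(g_0(x),0,\ldots,0)$. Also $|\hat w|/n=O_P(a_n/n)\to0$. Now (i) follows from \eqref{eq:local}.

Suppose $L\ge1$. Let $w^\circ$ have $d_0=1$ and all other coordinates zero. Then $-w^\circ/n\to s$, where $s^\top h(x)=1$ and $s$ is orthogonal to all other columns of $\mathbf W$. In particular $|w^\circ|=O_P(n)$, and \eqref{eq:jet} gives $|Y-u_{w^\circ}|_x=O_P(n\epsilon_n)$. Least squares is an orthogonal projection, so
\[
|u_{\hat w-w^\circ}|_x\le|Y-u_{w^\circ}|_x .
\]
By \eqref{eq:coercive}, the coordinates of $\hat w-w^\circ$ are $O_P(n\epsilon_n)$. Since $n\le a_n$, it follows that
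\[
\hat c_0=O_P(a_n\epsilon_n)\to0,\qquad |\hat w-w^\circ|/n=O_P(a_n\epsilon_n)\to0 .
\]
Equation \eqref{eq:local} now gives $\gh(x)\to s^\top(h\circ f)(x)$. This is the coefficient of $h(x)$ when $(h\circ f)(x)$ is expanded in the columns of $\mathbf W$. Cramer's rule proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $\mathbf P$ be the orthogonal projection on $\{\E u_\theta:\theta\in\R^p\}$. It is nonrandom and has rank at most $p$. We first construct $\zeta\ge0$ with $\E\zeta^2\le8\sigma^4p$ such that
\begin{equation}\label{eq:noise}
|\varepsilon^\top(I-\mathbf P)u_\theta|\le\zeta\,\mV(\theta)^{1/2}\quad\text{for all }\theta .
\end{equation}
Let $\E_k$ integrate out $Y_k$ alone, and put $\nabla_k=\mathrm{id}-\E_k$. The vector $G=(I-\mathbf P)u_\theta$ has mean zero. The $k$th coordinate of $u_\theta$ does not depend on $Y_k$, so $\nabla_kG_k=-(\mathbf P\nabla_ku_\theta)_k$. With $\bar G_k=\E_kG_k$, we get
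\[
\varepsilon^\top G=T(\theta)-\sum_k\varepsilon_k(\mathbf P\nabla_ku_\theta)_k,\qquad
T(\theta)=\sum_k\varepsilon_k\bar G_k .
\]

We have $|(\mathbf P\nabla_ku_\theta)_k|\le\mathbf P_{kk}^{1/2}c_k(\theta)(\varepsilon_k^2+\sigma^2)^{1/2}$. By the Cauchy--Schwarz inequality, the sum involving $\mathbf P$ is at most $\zeta_1\mV(\theta)^{1/2}$ in absolute value, where
\[
\zeta_1^2=\sum_k\mathbf P_{kk}\,\varepsilon_k^2(\varepsilon_k^2+\sigma^2),\qquad \E\zeta_1^2\le2\sigma^4p .
\]

For $T$ we use a discrete analogue of the second-order Stein bound \citep{bellecstein}. Resampling $Y_l$ shows that $\E|\nabla_lG|^2\le\sigma^2c_l(\theta)^2$. By Jensen's inequality and the Efron--Stein inequality,
\[
\sum_k\E[\varepsilon_k^2\bar G_k^2]\le\sigma^2\E|G|^2\le\sigma^2\sum_l\E|\nabla_lG|^2\le\sigma^4\mV(\theta).
\]
For $k\ne l$, condition on the other responses. Then $\varepsilon_l\bar G_k$ depends only on $Y_l$, and $\varepsilon_k\bar G_l$ depends only on $Y_k$. Hence
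\[
\E[\varepsilon_k\varepsilon_l\bar G_k\bar G_l]
=\E\big[\E_l(\varepsilon_l\nabla_l\bar G_k)\,\E_k(\varepsilon_k\nabla_k\bar G_l)\big]
\le\frac{\sigma^2}{2}\,\E\big[(\nabla_lG_k)^2+(\nabla_kG_l)^2\big].
\]
These terms sum to at most $\sigma^4\mV(\theta)$, so $\E T(\theta)^2\le2\sigma^4\mV(\theta)$.

The map $T$ is linear in $\theta$ and vanishes on the kernel of $\mV$. Let $(\theta_a)$ be a $\mV$-orthonormal basis of a complement of this kernel, and put $\zeta_2^2=\sum_aT(\theta_a)^2$. Then $|T(\theta)|\le\zeta_2\mV(\theta)^{1/2}$ and $\E\zeta_2^2\le2\sigma^4p$. Taking $\zeta=\zeta_1+\zeta_2$ proves \eqref{eq:noise}.

We finish with the strong convexity argument familiar from aggregation \citep{bellec}. Write $\mathcal L(\theta)=|u_\theta-\mathbf g_0|^2+\tau\mV(\theta)+Q(\theta)$ and $v=\thh-\theta$. Optimality of $\thh$ and convexity of $Q$ imply that the criterion at $\theta$ exceeds its minimum by at least $|u_v|^2+\tau\mV(v)$. Expanding $Y=\mathbf g_0+\varepsilon$ and using \eqref{eq:noise},
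\begin{align*}
\mathcal L(\thh)-\mathcal L(\theta)
&\le2\varepsilon^\top u_v-|u_v|^2-\tau\mV(v)\\
&\le2|\mathbf P\varepsilon|\,|u_v|-|u_v|^2+2\zeta\mV(v)^{1/2}-\tau\mV(v)
\le|\mathbf P\varepsilon|^2+\zeta^2/\tau=:\rho .
\end{align*}
Since $\E|\mathbf P\varepsilon|^2\le\sigma^2p$, this proves (i).

For (ii), take $Q(\theta)=\eta^{-1}|\mathbf g_\theta-u_\theta|^2$. The inequality $|a+a'|^2\le(1+\eta)|a|^2+(1+1/\eta)|a'|^2$ gives
\begin{align*}
|\mathbf g_{\thh}-\mathbf g_0|^2&\le(1+\eta)\{|u_{\thh}-\mathbf g_0|^2+Q(\thh)\},\\
|u_\theta-\mathbf g_0|^2+Q(\theta)&\le(1+\eta)|\mathbf g_\theta-\mathbf g_0|^2+(1+2/\eta)|\mathbf g_\theta-u_\theta|^2 .
\end{align*}
Substituting these bounds in (i) completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ando and Li(2014)]{ando}
Ando, T. and K.-C. Li (2014). A model-averaging approach for high-dimensional regression. \emph{Journal of the American Statistical Association} 109, 254--265.

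\bibitem[Austin et al.(2024)]{austin}
Austin, G. I., I. Pe'er, and T. Korem (2024). Distributional bias compromises leave-one-out cross-validation. arXiv:2406.01652.

\bibitem[Bellec(2018)]{bellec}
Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. \emph{Annals of Statistics} 46, 30--59.

\bibitem[Bellec and Zhang(2021)]{bellecstein}
Bellec, P. C. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics} 49, 1864--1903.

\bibitem[Bourdais and Owhadi(2024)]{bourdais}
Bourdais, T. and H. Owhadi (2024). Minimal variance model aggregation: A principled, non-intrusive, and versatile integration of black box models. arXiv:2409.17267.

\bibitem[Breiman(1996)]{breiman}
Breiman, L. (1996). Stacked regressions. \emph{Machine Learning} 24, 49--64.

\bibitem[Capezza et al.(2021)]{capezza}
Capezza, C., B. Palumbo, Y. Goude, S. N. Wood, and M. Fasiolo (2021). Additive stacking for disaggregate electricity demand forecasting. \emph{Annals of Applied Statistics} 15, 727--746.

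\bibitem[Dudley(1978)]{dudley}
Dudley, R. M. (1978). Central limit theorems for empirical measures. \emph{Annals of Probability} 6, 899--929.

\bibitem[Gao et al.(2026)]{gao}
Gao, Z., B. He, and Y. Yang (2026). Combining pre-trained models via localized model averaging. arXiv:2605.13421.

\bibitem[Guryan et al.(2009)]{guryan}
Guryan, J., K. Kroft, and M. J. Notowidigdo (2009). Peer effects in the workplace: Evidence from random groupings in professional golf tournaments. \emph{American Economic Journal: Applied Economics} 1(4), 34--68.

\bibitem[Hansen and Racine(2012)]{hansen}
Hansen, B. E. and J. S. Racine (2012). Jackknife model averaging. \emph{Journal of Econometrics} 167, 38--46.

\bibitem[Le and Clarke(2017)]{le}
Le, T. and B. Clarke (2017). A Bayes interpretation of stacking for M-complete and M-open settings. \emph{Bayesian Analysis} 12, 807--829.

\bibitem[LeBlanc and Tibshirani(1996)]{leblanc}
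LeBlanc, M. and R. Tibshirani (1996). Combining estimates in regression and classification. \emph{Journal of the American Statistical Association} 91, 1641--1650.

\bibitem[Peng(2026)]{peng}
Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

\bibitem[Prokhorenkova et al.(2018)]{catboost}
Prokhorenkova, L., G. Gusev, A. Vorobev, A. V. Dorogush, and A. Gulin (2018). CatBoost: Unbiased boosting with categorical features. \emph{Advances in Neural Information Processing Systems} 31.

\bibitem[Schumaker(2007)]{schumaker}
Schumaker, L. L. (2007). \emph{Spline Functions: Basic Theory} (3rd ed.). Cambridge University Press.

\bibitem[Sill et al.(2009)]{sill}
Sill, J., G. Tak\'acs, L. Mackey, and D. Lin (2009). Feature-weighted linear stacking. arXiv:0911.0460.

\bibitem[Stone(1974)]{stone74}
Stone, M. (1974). Cross-validatory choice and assessment of statistical predictions. \emph{Journal of the Royal Statistical Society, Series B} 36, 111--147.

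\bibitem[Stone(1977)]{stone77}
Stone, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. \emph{Journal of the Royal Statistical Society, Series B} 39, 44--47.

\bibitem[Tsybakov(2003)]{tsybakov}
Tsybakov, A. B. (2003). Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}, 303--313. Springer.

\bibitem[van der Laan et al.(2007)]{superlearner}
van der Laan, M. J., E. C. Polley, and A. E. Hubbard (2007). Super learner. \emph{Statistical Applications in Genetics and Molecular Biology} 6, Article 25.

\bibitem[van der Vaart et al.(2006)]{vdv}
van der Vaart, A. W., S. Dudoit, and M. J. van der Laan (2006). Oracle inequalities for multi-fold cross validation. \emph{Statistics \& Decisions} 24, 351--371.

\bibitem[van der Vaart and Wellner(1996)]{vw}
van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

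\bibitem[Wakayama and Sugasawa(2024)]{ws}
Wakayama, T. and S. Sugasawa (2024). Ensemble prediction via covariate-dependent stacking. arXiv:2408.09755.

\bibitem[Wolpert(1992)]{wolpert}
Wolpert, D. H. (1992). Stacked generalization. \emph{Neural Networks} 5, 241--259.

\bibitem[Wood(2011)]{wood}
Wood, S. N. (2011). Fast stable restricted maximum likelihood and marginal likelihood estimation of semiparametric generalized linear models. \emph{Journal of the Royal Statistical Society, Series B} 73, 3--36.

\bibitem[Yao et al.(2022)]{yao}
Yao, Y., G. Pir\v{s}, A. Vehtari, and A. Gelman (2022). Bayesian hierarchical stacking: Some models are (somewhere) useful. \emph{Bayesian Analysis} 17, 1043--1071.

\end{thebibliography}

\end{document}
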